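# A Short Proof of the Sign-Pattern Trichotomy for Integer Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kimura and Makino assigned to each system $Ax\ge b$, $x\in\{0,\dots,d-1\}^n$, an index determined by the signs of $A$. They proved that a nonempty class of all systems with a given index $\gamma$ is

- solvable with a linear number of arithmetic operations for $\gamma<1$,
- weakly NP-hard but pseudo-polynomially solvable for $\gamma=1$,
- strongly NP-hard for $\gamma>1$.

For matrices with entries $0,\pm1$, the second case becomes polynomial and the third remains strongly NP-hard. We give a short proof of all these statements that assumes only the Chinese remainder theorem and the NP-completeness of set splitting. The main step shows that an infeasible system of index at most 1 is refuted by splitting the range of one variable and propagating bounds in both parts.

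*Keywords:* Integer linear system, Complexity index, Bound propagation, q-Horn system

## 1. Introduction

**Integer linear systems and their index**

An instance of the problem ILS consists of $A=(a_{ij})\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and a positive integer $d$. Put $D=\{0,\dots,d-1\}$. The task is to find a *solution*, that is, a point $x\in D^n$ with $Ax\ge b$, or to report that none exists. The system is *unit* if all entries of $A$ are $0$ or $\pm1$. It is *Horn* if no row of $A$ has two positive entries, and *TVPI* if no row has three nonzero entries.

Extending a notion of Boros, Crama, Hammer and Saks [4] for Boolean formulas, Kimura and Makino [12] defined the *index*

$$
\eta=\min_{\alpha\in[0,1]^n}\ \max_{1\le i\le m}\Big(\sum_{j:\,a_{ij}>0}\alpha_j+\sum_{j:\,a_{ij}<0}(1-\alpha_j)\Big). \tag{1}
$$

We write $\mathrm{ILS}(\gamma)$ for the instances with $\eta=\gamma$, and $\mathrm{UILS}(\gamma)$ for the unit instances among them.

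**Main result**

We give a new proof of the following theorem.

**Theorem 1** (Kimura and Makino [12]). *Fix $\gamma\ge0$ such that $\mathrm{ILS}(\gamma)$ is nonempty.*

1. *If $\gamma<1$, then $\mathrm{ILS}(\gamma)$ can be solved in linear time.*
2. *If $\gamma=1$, then $\mathrm{ILS}(\gamma)$ is weakly NP-hard and can be solved in pseudo-polynomial time, and $\mathrm{UILS}(\gamma)$ can be solved in polynomial time.*
3. *If $\gamma>1$, then $\mathrm{UILS}(\gamma)$, and hence $\mathrm{ILS}(\gamma)$, is strongly NP-hard.*

For index 1, the proof in [12] computes a half-integral optimum of (1) with the q-Horn recognition algorithm [5] and uses it to decompose the system. It then invokes four further algorithms, for Horn, TVPI, unit Horn and unit TVPI systems. The hardness statements are derived from theorems of Lagarias [16] and of Boros et al. [4]. A later proof of pseudo-polynomial solvability [13] uses satisfiability-preserving assignments defined by polyhedral cones.

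We use none of these results. One feasibility criterion (Lemma 4) and one propagation routine (Lemma 3) replace half-integrality, the decomposition algorithm and all four solvers. The resulting algorithm never computes $\alpha$, and the unit case only lets it stop propagating earlier. For index below 1, we keep the elimination algorithm of [12], but replace the interval partition and induction behind it by a single inequality (Lemma 1). Both hardness statements get direct reductions from set splitting.

**Earlier work behind the proof**

The Boolean counterpart of Lemma 4, for q-Horn formulas, is due to Kullmann [15, Lemma 5.12]; see [11, Section 6.2]. Bar-Yehuda and Rawitz [1] solve TVPI systems by branching and bound propagation, following the 2-SAT algorithm of Even, Itai and Shamir [7]. The closest precedent for our proof of Lemma 4 is the argument of Bodirsky and Chen [2, Theorem 16] that peek arc consistency decides median-closed constraints on finite domains. Our version works with intervals and covers every system of index at most 1.

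Bound propagation is standard. Bordeaux et al. [3] compute its outcome for unit systems by linear programming. We instead count rounds in the manner of Bellman and Ford, as is done for related systems in [6, 9]. The encoding of colourings by residues in Lemma 6 follows an idea of Stockmeyer and Meyer [17]. Lemma 7 reproves the hardness result of [4] by chains of implications, a standard device, and takes its padding step from [12].

Section 2 fixes notation. Sections 3 and 4 prove Theorem 1 for $\gamma<1$ and $\gamma\ge1$, respectively. Section 5 comments on running times and on nonconstant index.

## 2. Preliminaries

Let $N$ be $m+n$ plus the number of nonzero entries of $A$. The matrix is given by its nonzero entries, and *linear time* means $O(N)$ operations, with arithmetic, comparison and rounding at unit cost. On rational input, all numbers we compute have polynomial length, so the polynomial and pseudo-polynomial claims also hold for bit operations. Zero rows are checked and deleted in advance.

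A *literal* is one of the $2n$ functions $x_j$ and $-x_j$. We write row $i$ as

$$
\sum_{p\in R_i}c_{ip}\,p\ \ge\ b_i,
$$

where $R_i$ is a nonempty set of literals on distinct variables and every $c_{ip}$ is positive. Thus increasing the literals of a satisfied row keeps it satisfied.

For the analysis, fix an optimal $\alpha$ in (1), and define the *weights* $w(x_j)=\alpha_j$ and $w(-x_j)=1-\alpha_j$. Then

$$
w(p)\ge0,\qquad w(p)+w(-p)=1,\qquad \sum_{q\in R_i}w(q)\le\eta \tag{2}
$$

for every literal $p$ and every row $i$.

In the problem SET SPLITTING, we are given a family $E$ of nonempty subsets of $\{1,\dots,n\}$. We must decide whether the elements can be coloured 0 and 1 so that each $e\in E$ receives both colours. This problem is NP-complete (Lovász; see [8, Problem SP4]).

## 3. Systems with index below 1

Suppose that some variables have been fixed. Call a literal of an unfixed variable *isolated* if no row containing that literal has another unfixed variable.

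**Lemma 1.** *If $\eta<1$ and some variable is unfixed, then there is an isolated literal.*

*Proof.* Let $p$ have maximum weight among the literals of unfixed variables. If another such literal $q$ shared a row with $p$, then (2) would give
$$\eta\ge w(p)+w(q)\ge w(-q)+w(q)=1. \qquad\square$$

**Algorithm ELIMINATE**

1. While some variable is unfixed, choose an isolated literal $p$. Fix it to the least value in its range ($D$ or $-D$) that satisfies all rows containing $p$. If there is no such value, report infeasibility and stop.
2. Output the resulting point if it is a solution. Otherwise report infeasibility.

**Lemma 2.** *If $\eta<1$, then ELIMINATE solves the system in linear time.*

*Proof.* Suppose that a solution extends the current assignment. Then the least value in Step 1 exists and is at most the value of $p$ in that solution. Lowering $p$ to it keeps the rows containing $p$ satisfied, and can only help the other rows. By induction, the algorithm finds a solution whenever one exists.

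For each row, maintain its number of unfixed variables and its right-hand side after substitution. For each literal, count the rows that contain it and have at least two unfixed variables. Keep the literals with count zero in a queue, skipping those whose variable is already fixed; the others are exactly the isolated literals. Fixing a variable takes a constant number of scans of its column. A row is scanned to update the counts only when its number of unfixed variables falls from two to one. The total time is $O(N)$. $\square$

This proves part 1 of Theorem 1.

## 4. Systems with index at least 1

### 4.1. The case $\eta=1$

A *box* is a product $C=C_1\times\dots\times C_n\subseteq D^n$ of nonempty integer intervals.

**Definition 1.** A box $C$ is *consistent* if every row holds whenever one of its literals is at least its minimum on $C$ and all its other literals are at least their maxima on $C$. A subset of $D^n$, possibly empty, is *refuted* if it contains no consistent box.

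A solution is a consistent box with one point, so a refuted set contains no solution. The following lemma holds for any index.

**Lemma 3.** *A box $B$ is either refuted or contains a consistent box that includes all consistent boxes in $B$. We can decide which case holds in $O(ndN)$ time, and in $O(nN)$ time if $A$ is unit.*

*Proof.* Describe a box $C$ by the vector $u_C$ whose entry $u_C(p)$ is the maximum of the literal $p$ on $C$. The minimum of $p$ is $-u_C(-p)$. Hence $C$ is consistent exactly when $u=u_C$ satisfies

$$
u(-p)\ \le\ \Big\lfloor \frac1{c_{ip}}\Big(\sum_{q\in R_i\setminus\{p\}}c_{iq}\,u(q)-b_i\Big)\Big\rfloor
\qquad\text{for all } i \text{ and all } p\in R_i. \tag{3}
$$

Start with $u_0=u_B$. In round $s\ge1$, evaluate all right-hand sides of (3) at $u_{s-1}$. Obtain $u_s$ by replacing each entry of $u_{s-1}$ by the minimum of itself and the upper bounds found for it. A round takes $O(N)$ time if each full row sum is computed once. The right-hand sides are nondecreasing in $u$, so by induction $u_C\le u_s$ for every consistent box $C\subseteq B$.

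If $u_s(p)+u_s(-p)<0$ for some $p$, then $B$ is refuted and we stop. Otherwise $u_s$ describes a box. If also $u_s=u_{s-1}$, this box is consistent and includes all consistent boxes in $B$, and again we stop. Every other round shortens a side of the box, so there are at most $nd$ rounds.

Now let $A$ be unit. It suffices to show that $B$ is refuted if round $2n+1$ lowers an entry. Suppose instead that $C\subseteq B$ is consistent, and put $g_s=u_s-u_C\ge0$.

If an entry $r$ is lowered in round $s\ge2$, consider an inequality (3) that supplies its new value. Its right-hand side is smaller than in the previous round, so it involves an entry $r'$ lowered in round $s-1$. This right-hand side is a sum of entries plus the constant $\lfloor-b_i\rfloor$. Since $u_C$ satisfies the same inequality, subtraction gives

$$
g_s(r)\ \ge \sum_{q\in R_i\setminus\{-r\}}g_{s-1}(q)\ \ge\ g_{s-1}(r').
$$

Tracing back from round $2n+1$, we obtain literals $r_1,\dots,r_{2n+1}$ such that $r_s$ is lowered in round $s$ and $g_s(r_s)$ is nondecreasing in $s$. But $r_s=r_t$ for some $s<t$, and the lowering in round $t$ gives $g_t(r_t)<g_s(r_s)$, a contradiction. $\square$

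Propagation alone does not decide feasibility. For example, the system $x_1+x_2=1$, $x_1=x_2$ has no integer solution, although $\{0,1\}^2$ is consistent [3, Example 2]. When $\eta\le1$, however, one split always suffices.

**Lemma 4.** *Let $\eta\le1$. A box $B$ contains no solution if and only if, for some $j$ and some $t\in D$, both $B\cap\{x_j\le t\}$ and $B\cap\{x_j>t\}$ are refuted.*

*Proof.* The "if" direction is clear. For the converse, assume that for all $j$ and $t$, one of the two parts contains a consistent box. We construct a solution.

Let $K$ be the largest consistent box in $B$, given by Lemma 3. Let $F$ consist of the points of $K$ at which every literal of weight less than $1/2$ takes its maximum on $K$. On $F$, the coordinate $x_j$ is constant if $\alpha_j\ne1/2$, and ranges over $K_j$ otherwise. For each consistent box $C\subseteq K$, define $\varphi_C:F\to F$ by moving every $x_j$ with $\alpha_j=1/2$ to the nearest element of $C_j$.

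(i) *Each row holds at some point of $F$.* Choose a point of $F$ at which all literals of weight $1/2$ in the row take their maxima on $K$. By (2), the row has at most one literal of weight greater than $1/2$. All its other literals are at their maxima, so the row holds by consistency of $K$.

(ii) *If a row holds at $x\in F$, then it holds at $\varphi_C(x)$.* This is clear if none of its literals decreases. If one decreases, it has weight $1/2$ and lands at its maximum on $C$. By (2), the other literals of the row have total weight at most $1/2$. At most one of them has weight $1/2$, and it lands at or above its minimum on $C$. The rest have weight less than $1/2$, so they stay at their maxima on $K$, which are at least their maxima on $C$. The row holds by consistency of $C$.

(iii) *The composition $\varphi$ of all the maps $\varphi_C$, in any order, is constant.* These finitely many maps act coordinatewise. Let $\alpha_j=1/2$ and $t,t+1\in K_j$. On coordinate $j$, the map $\varphi_C$ fixes $t$ and $t+1$ if $C_j$ contains both, and otherwise sends them to the same value. By assumption, some $C_j$ does not contain both. The first such map merges $t$ and $t+1$, and they stay merged. As this holds for all such $j$ and $t$, the map $\varphi$ is constant.

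By (i) and (ii), each row holds at some point of $\varphi(F)$. By (iii), $\varphi(F)$ is a single point, which is therefore a solution. $\square$

**Algorithm TEST($B$)**

1. For each $j$, use binary search and Lemma 3 to find the largest $t\in D$, if any, such that $B\cap\{x_j\le t\}$ is refuted. If $t$ exists and $B\cap\{x_j>t\}$ is also refuted, answer "no" and stop.
2. Answer "yes".

**Lemma 5.** *A system with $\eta\le1$ can be solved in $O(n^3dN\log^2(2d))$ time, and in $O(n^3N\log^2(2d))$ time if it is unit.*

*Proof.* Subsets of refuted sets are refuted. Hence the binary search is valid, and if any $t$ meets the condition of Lemma 4 for a given $j$, then so does the one found. Thus TEST decides whether $B$ contains a solution, using Lemma 3 $O(n\log(2d))$ times.

Apply TEST to $D^n$. If the answer is "yes", repeatedly halve a side of the box and keep a half that passes TEST. After $O(n\log(2d))$ tests, the box is a single solution. $\square$

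The next lemma completes the proof of part 2 of Theorem 1.

**Lemma 6.** *$\mathrm{ILS}(1)$ is NP-hard when numbers are written in binary.*

*Proof.* Given an instance $E$ of SET SPLITTING, take Gödel's moduli $\mu_j=1+j\cdot n!$ for $1\le j\le n$ [10]. They are pairwise coprime: a prime dividing $\mu_j$ and $\mu_k$ with $j<k$ would divide $(k-j)\,n!$, hence $n!$, hence 1. Put $\mu_e=\prod_{j\in e}\mu_j$ and $d=\prod_{j=1}^n\mu_j$. These numbers have $O(n^2\log(2n))$ bits. Consider the following system in scalar variables $x,y_j,z_e\in D$:

$$
0\le x-\mu_jy_j\le1\quad(1\le j\le n),\qquad
2\le x-\mu_ez_e\le\mu_e-1\quad(e\in E). \tag{4}
$$

A value $x\in D$ extends to a solution exactly when $x\bmod\mu_j\in\{0,1\}$ for all $j$ and $x\bmod\mu_e\notin\{0,1\}$ for all $e$. Regard $x\bmod\mu_j$ as the colour of $j$. By the Chinese remainder theorem, every colouring arises from some $x\in D$, and $e$ is monochromatic exactly when $x\bmod\mu_e\in\{0,1\}$. So (4) is feasible if and only if $E$ can be split.

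Giving every literal weight $1/2$ shows that $\eta\le1$. Under any weights, the two rows with literals $\{x,-y_1\}$ and $\{-x,y_1\}$ have total weight 2. Hence $\eta=1$. $\square$

### 4.2. The case $\eta>1$

**Lemma 7.** *If $\gamma>1$ and $\mathrm{ILS}(\gamma)$ is nonempty, then $\mathrm{UILS}(\gamma)$ is strongly NP-hard.*

*Proof.* Fix a positive integer $k$ with $1+1/k\le\gamma$. Given an instance $E$ of SET SPLITTING, take $d=2$ and the unit system

$$
\begin{gathered}
x_{j,0}\le x_{j,1}\le\dots\le x_{j,k}\qquad(1\le j\le n),\\
\sum_{j\in e}x_{j,0}\ge1,\qquad \sum_{j\in e}(-x_{j,k})\ge1-|e|\qquad(e\in E).
\end{gathered}\tag{5}
$$

A colouring that splits $E$ gives a solution in which each chain is constant. Conversely, any solution satisfies
$$1\le\sum_{j\in e}x_{j,0}\le\sum_{j\in e}x_{j,k}\le|e|-1\qquad(e\in E),$$
so the colouring $j\mapsto x_{j,0}$ splits $E$.

Give $x_{j,s}$ the weight $s/k$. Each chain row $x_{j,s}-x_{j,s-1}\ge0$ then has weight $1+1/k$, and every other row has weight 0. Thus (5) has index at most $\gamma$.

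To reach index exactly $\gamma$, fix a matrix of index $\gamma$ and replace each nonzero entry by $\pm1$ according to its sign. The resulting matrix $A_0$ still has index $\gamma$. Append the rows $A_0y\ge0$ on new variables $y$. They hold at $y=0$, so feasibility is unchanged. Since the two parts share no variable, the new index is the larger of their indices, namely $\gamma$. All numbers in the instance have absolute value at most $\max\{n,2\}$. $\square$

This completes the proof of Theorem 1.

## 5. Discussion

The shorter proof has a cost in efficiency. Theorem 1 specifies no polynomial for index 1, and the specialized algorithms used in [12] are faster in the worst case than those of Lemma 5. Our operation count for unit systems also depends on $\log d$. We have not reproved the linear-time recognition of index 1, which is a separate statement in [12].

Theorem 2 of [12] extends the trichotomy to nonconstant index. Its two additional claims follow quickly from our lemmas. They are the integer versions of the results of [4], and we claim no novelty for the deduction. Only here do we use the fact that rational linear programs can be solved in polynomial time [14].

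**Corollary 1.** *Fix $c\ge0$ and $\delta<1$.*

(a) *Systems with $d\ge2$ and $\eta\le1+(c\log_dn)/n$ can be solved in pseudo-polynomial time, and in polynomial time if they are unit.*

(b) *Solving unit systems with $\eta\le1+n^{-\delta}$ is strongly NP-hard.*

*Proof.* (a) Put $\varepsilon=(c\log_dn)/n$. It suffices to find at most $8\varepsilon n$ variables whose removal leaves index at most 1. We then try their at most $d^{8\varepsilon n}=n^{8c}$ assignments and apply Lemma 5 to each. If $\varepsilon=0$, take no variables, and if $\varepsilon\ge1/8$, take all of them.

Otherwise, compute $\alpha$ by linear programming. The intervals $(\theta,\theta+\varepsilon]$ with $\theta\in\{0,\varepsilon,2\varepsilon,\dots\}$ and $\theta\le1/8$ are disjoint, and there are more than $1/(8\varepsilon)$ of them. So one of them contains $|\alpha_j-1/2|$ for at most $8\varepsilon n$ indices $j$. Remove these variables. Round each remaining $\alpha_j$ to $1/2$ if $|\alpha_j-1/2|\le\theta$, and to the nearer of 0 and 1 otherwise.

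No row contains a literal rounded to 1 together with another rounded to $1/2$ or 1, since their old weights would sum to more than $(1/2+\theta+\varepsilon)+(1/2-\theta)=1+\varepsilon$. No row contains three literals rounded to $1/2$, since their old weights would sum to at least $9/8>1+\varepsilon$. Hence every row has new weight at most 1.

(b) We may assume $\delta>0$. Fix an integer $r\ge\delta/(1-\delta)$ and use (5), without padding, with $k=(2n)^r$. This system has $n'=(k+1)n\le(2n)^{r+1}$ variables. Therefore $(n')^\delta\le k$, and its index is at most $1+1/k\le1+(n')^{-\delta}$. $\square$
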